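\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\rmi}{\mathrm{i}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Minimax estimation of the autocovariance function of a Gaussian series with self-censored observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a centered stationary Gaussian series whose spectral density is bounded away from zero and infinity. Each value is recorded with a probability which is an arbitrary unknown function of that value. If the expected fraction of missing values is at most $\eps$, and a positive proportion of pairs remains available at a given nonzero lag, the minimax error for the autocovariance and the autocorrelation at that lag has exact order $N^{-1/2}+\eps^{3/4}N^{-1/4}$. One estimator attains this bound and also converges at the rate $N^{-1/2}$ for every fixed series. We obtain the exact orders for the variance and for linear functionals of the spectral density as well. Two examples show that the autocorrelation may cease to be identifiable if the censoring also depends on the preceding value, or if the series is not Gaussian.
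\end{abstract}

\section{Introduction}

The autocorrelation function (ACF) is usually the first quantity computed from a stationary series $X_1,\dots,X_N$. For short memory series it is estimated at the rate $N^{-1/2}$.

When some values are missing, the standard description is that of \citet{Par63}. One observes indicators $C_i$ and the products $Y_i=C_iX_i$, and divides the empirical covariance of $Y$ by the proportion of complete pairs. \citet{DR81} and \citet{YN99} studied this estimator for linear processes. \citet{BDM10} state limit theorems at the rate $N^{-1/2}$ for weakly dependent series, both for the covariances and for the integrated periodogram. They assume that $C$ is independent of $X$, and they regard this assumption as indispensable for recovering the covariances. Our aim is to find how far it can be relaxed.

In practice the chance of recording a value often depends on the value itself, as with an instrument which saturates or has a detection limit. This is called self-censoring, and it can make the Parzen estimator inconsistent. The closest work on time series is \citet{Efr20}, who estimates the spectral density under such a mechanism by learning the mechanism from an additional experiment. For independent data, \citet{MVBWS24} obtain minimax rates for the mean under departures from independent censoring.

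It is known for independent samples that a second variable, correlated with the censored one, can identify the mechanism. See \citet{TLR03}, \citet{dH10} and, when all the coordinates of a vector are self-censored, \citet{LMST23}. It is also known that odds ratio parameters are unaffected by this kind of selection \citep{LQ00}. We borrow both ideas, and use a neighbouring value of the series as the second variable. The difficulty is that its correlation with the censored value is the very quantity to be estimated, and may be arbitrarily small. Related degeneracies occur in parametric selection models with singular information \citep{RCBR00} and in hidden Markov models close to independence \citep{AGN23}. We know of no earlier minimax rate for the ACF estimated from a self-censored record alone.

We determine this rate for centered Gaussian series with spectral density bounded away from zero and infinity, when a positive proportion of pairs is available. Nothing is assumed about the shape of the censoring function. For every fixed series, each autocorrelation can still be estimated at the rate $N^{-1/2}$, so independence is not needed for recovery. This rate cannot be made uniform. With an expected fraction at most $\eps$ of missing values, the minimax error has exact order
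\[
N^{-1/2}+\eps^{3/4}N^{-1/4}.
\]
Thus the usual rate holds uniformly if and only if $\eps=O(N^{-1/3})$, and any fixed fraction of self-censored values reduces it to $N^{-1/4}$.

Section 2 describes the model, and Section 3 states the main results. The estimator is constructed in Section 4 and applied to spectral functionals in Section 5. The proofs are in Section 6. The examples of Section 7 show that neither the form of the censoring nor the Gaussian assumption can simply be dropped.

\section{Notations and assumptions}

Fix $0<a<b$ and $0<q\le 1/2$. Let $(X_i)_{i\in\Z}$ be a centered stationary Gaussian series with
\[
\gamma(\ell)=\E X_0X_\ell=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\rmi\ell\lambda}f(\lambda)\,d\lambda,\qquad \rho(\ell)=\gamma(\ell)/\gamma(0).
\]
Let $(U_i)$ be iid, uniform on $[0,1]$ and independent of $X$. We observe $(C_i,Y_i)_{1\le i\le N}$, where
\begin{equation}\label{model}
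Y_i=C_iX_i,\qquad C_i=\omega_iS_i,\qquad S_i=\1\{U_i\le w(X_i)\}.
\end{equation}
The measurable function $w:\R\to[0,1]$ and the deterministic sequence $\omega_i\in\{0,1\}$ are both unknown. For a lag $\ell\ge1$ we assume
\begin{itemize}
\item[(H1)] $a\le f\le b$;
\item[(H2)] $\E w(X_0)\ge q$;
\item[(H3)] $\sum_{i=1}^{N-\ell}\omega_i\omega_{i+\ell}\ge qN$.
\end{itemize}
For instance, $w$ may be the indicator of an unknown Borel set. If $\omega$ is random and independent of $(X,U)$, our upper bounds apply conditionally on any realization satisfying (H3). The choice $w\equiv1$ then gives independent censoring. For a model $P=(f,w,\omega)$, the expected fraction of missing values is
\[
\eps(P)=\frac1N\sum_{i=1}^N\P(C_i=0)\ \ge\ 1-\E w(X_0).
\]

The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants which depend only on $a,b,q$. We write $\|\cdot\|_2$ for the norm of $L^2(\P)$. For a measure $\nu$ we write $\nu(F)=\int F\,d\nu$, and $\cov_\nu$ is the covariance under $\nu$.

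\subsection{Two properties of the model}

With the lag $\ell$ fixed, put
\[
\sigma^2=\gamma(0),\qquad \rho=\rho(\ell),\qquad t=\sigma^2(1-\rho^2),\qquad A=\rho/t,\qquad B=A^2t .
\]
Since $t=\min_c\var(X_\ell-cX_0)$, (H1) gives $a\le t\le\sigma^2\le b$. Hence $\rho^2\le1-a/b$, $|A|\asymp|\rho|$, and $\theta=(A,B)$ belongs to $\Theta=[-1/a,1/a]^2$. Solving $t=\sigma^2(1-A^2t^2)$ gives
\begin{equation}\label{h}
t=h(A,\sigma^2),\qquad\text{where } h(\alpha,v)=\frac{2v}{1+\sqrt{1+4\alpha^2v^2}} .
\end{equation}
The function $h$ is smooth and $0<\partial_vh\le1$.

Let $p$ be the law of $X_0$ given $S_0=1$, and $p_\ell$ the law of $(X_0,X_\ell)$ given $S_0=S_\ell=1$. The relation between these two observable laws does not involve $w$.

\begin{prop}\label{tilt}
Let $T(x,y)=\big(xy,-(x^2+y^2)/2\big)$. Under (H1), if $\E w(X_0)>0$, then
\[
p_\ell(dx,dy)=\frac{e^{\theta\cdot T(x,y)}}{p^{\otimes2}(e^{\theta\cdot T})}\,p(dx)\,p(dy).
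\]
\end{prop}

The dependence of the series is controlled by a variance inequality of a known type; compare the Gaussian H\"older inequalities of \citet{CDP15}.

\begin{prop}\label{variance}
Assume (H1). Let $J_1,\dots,J_m$ be finite subsets of $\Z$ such that no integer belongs to more than $k$ of them. If $F_i$ is a square integrable function of $(X_j,U_j)_{j\in J_i}$, then
\[
\var\Big(\sum_iF_i\Big)\le\frac{kb}{a}\sum_i\var F_i .
\]
\end{prop}

\section{Minimax theorems}

We use the convention $1/0=\infty$. The minimum in \eqref{VN} is taken to be $0$ when $\eps(P)=0$.

\begin{theo}\label{upper}
The estimators $\hat\gamma(0)$, $\hat\rho(\ell)$ and $\hat\gamma(\ell)$ of Section 4 depend only on the data and on $a,b,q,\ell$. For every model $P$ satisfying (H1)--(H3), put
\begin{equation}\label{VN}
V_N(P)=\min\Big\{\eps(P),\ \frac1{\rho(\ell)^2}\sqrt{\frac{\eps(P)}N}\Big\}.
\end{equation}
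Then
\begin{align*}
\|\hat\gamma(0)-\gamma(0)\|_2&\lesssim N^{-1/2}+V_N(P),\\
\|\hat\rho(\ell)-\rho(\ell)\|_2+\|\hat\gamma(\ell)-\gamma(\ell)\|_2&\lesssim N^{-1/2}+|\rho(\ell)|\,V_N(P).
\end{align*}
\end{theo}

For fixed $f$ the second bound is of order $N^{-1/2}$, whether or not $\rho(\ell)$ vanishes. So is the first if $\rho(\ell)\ne0$. The next theorem shows that both bounds are optimal.

Let $\mathcal P_{N,\ell}(\eps,\delta)$ be the set of models satisfying (H1)--(H3), $\eps(P)\le\eps$ and $|\rho(\ell)|\ge\delta$. For a real parameter $\chi$ define
\[
\mathcal R(\chi)=\inf_{\hat\chi}\ \sup_{P\in\mathcal P_{N,\ell}(\eps,\delta)}\|\hat\chi-\chi\|_2,
\]
where the infimum is over all functions of the observations.

\begin{theo}\label{minimax}
There is $\delta_0=\delta_0(a,b)>0$ such that, for all $1\le\ell\le N/2$, $0<\eps\le1$ and $0\le\delta\le\delta_0$,
\begin{align}
\mathcal R(\rho(\ell))\asymp\mathcal R(\gamma(\ell))&\asymp \frac1{\sqrt N}+\min\Big\{\frac{\eps^{3/4}}{N^{1/4}},\ \frac1\delta\sqrt{\frac\eps N}\Big\},\label{rate1}\\
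\mathcal R(\gamma(0))&\asymp\frac1{\sqrt N}+\min\Big\{\eps,\ \frac1{\delta^2}\sqrt{\frac\eps N}\Big\}.\label{rate2}
\end{align}
The lower bounds already hold in the four-parameter submodel where $\omega\equiv1$, $w(x)=w_0e^{-\beta x^2/2}$, and $X_i=\rho X_{i-\ell}+\sqrt t\,e_i$ with $(e_i)$ iid standard normal.
\end{theo}

\begin{rem}
The case $\delta=0$ gives the rate announced in the introduction. The least favourable autocorrelations have size $(N\eps)^{-1/4}$. For fixed $\eps$ they are easily distinguished from zero, since $A$ is estimated at the rate $N^{-1/2}$, but their size is known only up to a constant factor.
\end{rem}

\begin{rem}
In this submodel $X$ and $C$ are stationary, have all moments and are geometrically strongly mixing. Among the assumptions of Theorem 1 of \citet{BDM10}, only the independence of $C$ and $X$ fails. Moreover, one of the two models compared in the proof has iid Bernoulli censoring independent of $X$.
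\end{rem}

\section{Division by a small coefficient}

Proposition \ref{tilt} allows us to estimate $A$ and $B$ at the rate $N^{-1/2}$. To recover $t=B/A^2$ and $\rho=At$ we must then divide by a quantity which may be small.

Put $n=N-\ell$ and $\hat\eps=N^{-1}\sum_{i\le N}(1-C_i)$. Let $\hat p$ be the empirical law of the $X_i$ with $i\le n$ and $C_i=1$. Let $\hat p_\ell$ be that of the pairs $(X_i,X_{i+\ell})$ with $i\le n$ and $C_iC_{i+\ell}=1$. The empirical law of an empty sample is the Dirac mass at the origin. All optimizers below are chosen measurably.

\subsection{The plain ratio}

Let $M=\sqrt{2b/q}$. Discarding the values outside $[-M,M]$ gives again the model \eqref{model}, with $w$ replaced by $w\1_{[-M,M]}$. Denote by $\mu,\mu_\ell,\hat\mu,\hat\mu_\ell$ the resulting versions of $p,p_\ell,\hat p,\hat p_\ell$. Let $\hat\theta=(\hat A,\hat B)$ maximize over $\vartheta\in\Theta$ the concave function
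\[
\vartheta\cdot\hat\mu_\ell(T)-\log\hat\mu^{\otimes2}(e^{\vartheta\cdot T}).
\]
Let $\hat t_1$ be the point of $[a,b]$ nearest to $\hat B/\hat A^2$, with $\hat t_1=a$ if $\hat A=0$.

\subsection{The case of few missing values}

Two further estimators are needed to obtain the right dependence on $\eps$. The first ignores the censoring. Let $\hat v$ minimize $|e^{-v/2}-\hat p(\cos x)|$ over $v\in[a,b]$, and put $\hat t_0=h(\hat A,\hat v)$.

The second compares all the recorded values with those whose neighbour is also recorded. These two samples almost coincide when $\eps$ is small, so their difference has a small variance. Put
\[
d=p_\ell(\cos x)-p(\cos x),\qquad \hat d=\hat p_\ell(\cos x)-\hat p(\cos x),
\]
where $x$ is the first coordinate. Define
\[
K_{\alpha,\tau}(x,y)=e^{\alpha xy-\alpha^2\tau(x^2+y^2)/2},\qquad
\Psi(\alpha,\tau,\nu)=\frac{\nu^{\otimes2}(K_{\alpha,\tau}\cos x)}{\nu^{\otimes2}(K_{\alpha,\tau})}-\nu(\cos x).
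\]
By Proposition \ref{tilt}, $d=\Psi(A,t,p)$. Let $\hat t_2$ minimize $|\Psi(\hat A,\tau,\hat p)-\hat d|$ over $\tau\in[a,b]$.

\subsection{The combined estimator}

Let $c_0=c_0(a,b,q)\in(0,1)$ be the small constant fixed in Section \ref{proofupper}. Put $\hat t_*=\hat t_2$ if $\hat\eps\le c_0$ and $|\hat A|\le c_0$, and $\hat t_*=\hat t_1$ otherwise. Let $\hat t$ be the point nearest to $\hat t_*$ in the interval
\[
\hat I=\big[\hat t_0-4e^{b/2}\hat\eps,\ \hat t_0+4e^{b/2}\hat\eps\big].
\]
It lies between $\hat t_0$ and $\hat t_*$, so $0<\hat t\le b$. Finally let $\hat\rho(\ell)$ be the point of $[-\sqrt{1-a/b},\sqrt{1-a/b}]$ nearest to $\hat A\hat t$, and put
\[
\hat\gamma(0)=\frac{\hat t}{1-\hat\rho(\ell)^2},\qquad\hat\gamma(\ell)=\hat\rho(\ell)\,\hat\gamma(0).
\]

\section{Spectral estimation}

We follow the setting of \citet{BDL08} and \citet{BDM10}. For $s>1$, let $\mathcal H_s$ be the space of even functions $g(\lambda)=\sum g_\ell e^{\rmi\ell\lambda}$ with $\sum(1+|\ell|)^s|g_\ell|^2<\infty$. A functional $g\mapsto\sum g_\ell z_\ell$, with $z$ even, has squared dual norm $\sum(1+|\ell|)^{-s}z_\ell^2$. We estimate
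\[
J(g)=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)f(\lambda)\,d\lambda=\sum_\ell g_\ell\gamma(\ell)
\]
and its normalized version $\bar J=J/\gamma(0)$. Given $1\le\ell_0\le N/2$, let $\mathcal Q(\eps,\delta)$ be the set of models in $\mathcal P_{N,\ell_0}(\eps,\delta)$ which satisfy (H3) for every $1\le\ell\le N/2$.

\begin{theo}\label{spectral}
For $s>1$, $0<\eps\le1$ and $0\le\delta\le\delta_0$, with constants depending also on $s$,
\begin{align*}
\inf_{\hat J}\sup_{\mathcal Q(\eps,\delta)}\big(\E\|\hat J-J\|^2_{\mathcal H_s'}\big)^{1/2}&\asymp\frac1{\sqrt N}+\min\Big\{\eps,\ \frac1{\delta^2}\sqrt{\frac\eps N}\Big\},\\
\inf_{\hat J}\sup_{\mathcal Q(\eps,0)}\big(\E\|\hat J-\bar J\|^2_{\mathcal H_s'}\big)^{1/2}&\asymp\frac1{\sqrt N}+\frac{\eps^{3/4}}{N^{1/4}} .
\end{align*}
\end{theo}

In particular, one known lag at which the correlation is bounded away from zero restores the rate $N^{-1/2}$ in $\mathcal H_s'$.

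\section{Technical results and proofs}

\subsection{Proof of Propositions \ref{tilt} and \ref{variance}}

The densities of $p$ and $p_\ell$ are proportional to $w(x)e^{-x^2/(2\sigma^2)}$ and $w(x)w(y)e^{-(x^2-2\rho xy+y^2)/(2t)}$. Since $\rho/t=A$ and $1/t-1/\sigma^2=B$, Proposition \ref{tilt} follows.

For Proposition \ref{variance}, write $U_j$ as a one-to-one function of a variable $G_j$ with law $N(0,a)$. The covariance matrix of any finite subfamily of the $X_j,G_j$ lies between $aI$ and $bI$. Let $H_i\subset L^2(\P)$ be the linear span of the $X_j,G_j$ with $j\in J_i$. Let $\Pi_i$ be the orthogonal projection of $H=\sum_iH_i$ onto $H_i$, and put $\Lambda=kb/a$. If $z_i\in H_i$ has coefficient vector $v_i$, then $\|\sum z_i\|^2\le b|\sum v_i|^2\le kb\sum|v_i|^2$. Hence
\begin{equation}\label{bessel}
\Big\|\sum_i z_i\Big\|^2\le\Lambda\sum_i\|z_i\|^2 .
\end{equation}
For any finite family of subspaces, \eqref{bessel} is equivalent to $\sum\Pi_i\le\Lambda I$, because $\sum\Pi_i$ is the product of the summation map and its adjoint. For $r\ge1$,
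\[
\sum_i\Pi_i^{\otimes r}\le\Big(\sum_i\Pi_i\Big)\otimes I^{\otimes(r-1)}\le\Lambda I .
\]
So \eqref{bessel} also holds for $z_i\in H_i^{\otimes r}$. The $r$th Wiener chaos is isometric to the symmetric part of $H^{\otimes r}$, and the component of $F_i$ in it belongs to $H_i^{\otimes r}$. Summing over $r\ge1$ concludes the proof. \qed

\subsection{The sampling errors}

In this subsection and the next, $\eps=\eps(P)$. Put $\kappa_0=1$ and $\kappa_k=(e/(4bk))^{k/2}$ for $k\ge1$. For a signed measure $\nu$ let
\[
\|\nu\|_*=\sum_{k\ge0}\kappa_k|\nu(x^k)| .
\]
Since $\|X_0^k\|_2\le(kb)^{k/2}$, we have
\begin{equation}\label{series}
\sum_k\kappa_k\|X_0^k\|_2\le\sum_k(e/4)^{k/2}<\infty .
\end{equation}
As $p$ is at most $1/q$ times the law of $X_0$, it follows that $\|p\|_*\lesssim1$.

Suppose that $F$ is entire on $\mathbb C^2$ and $|F(z,z')|\le Le^{(|z|^2+|z'|^2)/(8b)}$. By Cauchy's estimates its Taylor coefficients satisfy $|F_{jk}|\le L\kappa_j\kappa_k$. For $\nu,\nu'\in\{p,\hat p,\hat p-p\}$ we may integrate term by term, by \eqref{series}, and obtain
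\begin{equation}\label{entire}
|\nu\otimes\nu'(F)|\le L\|\nu\|_*\|\nu'\|_* .
\end{equation}

\begin{lem}\label{errors}
Assume (H1)--(H3), and put
\[
\eta=|\hat\theta-\theta|+\min\{1,\|\hat p-p\|_*\}+|\hat\eps-\eps|,\qquad\zeta=|\hat d-d| .
\]
Then $\|\eta\|_2\lesssim N^{-1/2}$ and $\|\zeta\|_2\lesssim\sqrt{\eps/N}$.
\end{lem}

\begin{proof}
Let $D$ and $Z$ be random variables with $\E D\gtrsim1$ and $|Z|\lesssim1$. The identity $Z\,\E D=ZD-Z(D-\E D)$ gives
\begin{equation}\label{ratio}
\|Z\|_2\lesssim\|DZ\|_2+\sqrt{\var D}.
\end{equation}
We apply this with $D_1=N^{-1}\sum_{i\le n}C_i$, with $D_2=N^{-1}\sum_{i\le n}C_iC_{i+\ell}$, and with their versions truncated at $M$.

These four variables have expectations $\gtrsim1$. Indeed $\E S_0\1\{|X_0|\le M\}\ge q/2$ by Chebyshev's inequality. On $[-M,M]^2$ the density of $(X_0,X_\ell)$ is at least a constant times the product of its marginals. The claim then follows from (H3). By Proposition \ref{variance} the four variances are $O(1/N)$. Since the variance of an indicator is at most the probability that it vanishes, we have more precisely
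\begin{equation}\label{smallvar}
\var D_2+\var\hat\eps\lesssim\eps/N .
\end{equation}

\emph{The law $\hat p$.} We have
\[
D_1\|\hat p-p\|_*=\sum_k\kappa_k\Big|\frac1N\sum_{i\le n}C_i\big(X_i^k-p(x^k)\big)\Big| .
\]
The summands $C_i(X_i^k-p(x^k))$ are centered, with variance at most $\E X_0^{2k}$. Proposition \ref{variance}, \eqref{series} and \eqref{ratio} give $\|\min\{1,\|\hat p-p\|_*\}\|_2\lesssim N^{-1/2}$.

\emph{The parameter $\hat\theta$.} Put $m(\vartheta,\nu)=\nu^{\otimes2}(Te^{\vartheta\cdot T})/\nu^{\otimes2}(e^{\vartheta\cdot T})$. Proposition \ref{tilt} gives $m(\theta,\mu)=\mu_\ell(T)$. For $\vartheta\in\Theta$, the Jacobian of $m(\cdot,\mu)$ is the covariance matrix of $T$ under a law on $[-M,M]^2$ whose density is bounded by a constant depending only on $a,b,q$. The set of such laws is weakly compact. On this set the smallest eigenvalue of the covariance matrix is continuous, and it is positive because the level sets of a nonconstant polynomial are negligible. This eigenvalue is therefore $\gtrsim1$, and
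\[
|\hat\theta-\theta|^2\lesssim\big(m(\hat\theta,\mu)-\mu_\ell(T)\big)\cdot(\hat\theta-\theta).
\]
Optimality of $\hat\theta$ on the convex set $\Theta$ gives $(\hat\mu_\ell(T)-m(\hat\theta,\hat\mu))\cdot(\hat\theta-\theta)\ge0$. Consequently
\begin{align*}
|\hat\theta-\theta|&\lesssim|\hat\mu_\ell(T)-\mu_\ell(T)|+|m(\hat\theta,\hat\mu)-m(\hat\theta,\mu)|\\
&\lesssim|\hat\mu_\ell(T)-\mu_\ell(T)|+\int_{-M}^M\big|(\hat\mu-\mu)([-M,x])\big|\,dx .
\end{align*}
The last step uses that $e^{\vartheta\cdot T}$ and $Te^{\vartheta\cdot T}$ are uniformly bounded and Lipschitz on the square, and that $e^{\vartheta\cdot T}$ is bounded below. Each empirical error on the right, multiplied by its denominator, is $N^{-1}$ times a sum of bounded centered variables. Proposition \ref{variance}, \eqref{ratio} and Minkowski's inequality give $\|\hat\theta-\theta\|_2\lesssim N^{-1/2}$. With \eqref{smallvar}, this proves the bound on $\eta$.

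\emph{The difference $\hat d$.} Let $u(x)=\cos x-p(\cos x)$ and
\[
W=\frac1N\sum_{i\le n}C_i(1-C_{i+\ell})u(X_i).
\]
Since $\E C_iu(X_i)=0$, we have $\E W=-d\,\E D_2$. Proposition \ref{variance} gives $\var W\lesssim\eps/N$. From $\sum_{i\le n}C_i(u(X_i)-\hat p(u))=0$ we obtain
\[
D_2(\hat d-d)=-(W-\E W)+\hat p(u)(D_1-D_2)-d\,(D_2-\E D_2).
\]
Now $0\le D_1-D_2\le\hat\eps$, so the middle term is at most $\eps|\hat p(u)|+2|\hat\eps-\eps|$ in absolute value. Also $|\hat p(u)|\lesssim\eta$, by \eqref{entire} and $|u|\le2$. By \eqref{smallvar}, all three terms have $L^2$ norm $O(\sqrt{\eps/N})$. We conclude by \eqref{ratio} and \eqref{smallvar}.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{proofupper}

Let $\mathcal E=\{\eta<|A|/2,\ \eta\le c_0/2\}$. On this event $|\hat A|\asymp|A|$. We first show that
\begin{equation}\label{tstar}
|\hat t_*-t|\lesssim\eta+\frac{\zeta+\sqrt\eps\,\eta}{A^2}\qquad\text{on }\mathcal E .
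\end{equation}

\emph{The case $\hat\eps>c_0$ or $|\hat A|>c_0$.} Since $\hat B-t\hat A^2=\hat B-B+t(A^2-\hat A^2)$, we have $|\hat t_1-t|\lesssim\eta/A^2$. Here either $\eps\ge c_0/2$ or $|A|\ge c_0/2$, and \eqref{tstar} follows.

\emph{The case $\hat\eps\le c_0$ and $|\hat A|\le c_0$.} Now $\eps\le2c_0$, $|A|\le2c_0$ and $\|\hat p-p\|_*\le\eta$. Let $|\alpha|\le2c_0$, $\tau\in[a,b]$ and $\nu\in\{p,\hat p\}$. The implied constants in this case do not depend on $c_0$, once $c_0$ is small enough.

The functions $K_{\alpha,\tau}$ and $K_{\alpha,\tau}\cos x$, and their derivatives in $(\alpha,\tau)$ up to order four, satisfy the growth condition of \eqref{entire} with $L\lesssim1$. Their integrals against $\nu^{\otimes2}$ are therefore bounded, and change by $O(\eta)$ when $p$ is replaced by $\hat p$. Moreover $\nu^{\otimes2}(K_{\alpha,\tau})=1+O(\alpha)\ge1/2$. Hence the derivatives of $\Psi$ up to order four are also bounded and change by $O(\eta)$. Taylor's formula in $\alpha$, with integral remainder, gives
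\begin{equation}\label{taylor}
\Psi(\alpha,\tau,\nu)=\alpha\Psi_1(\nu)+\alpha^2\Psi_2(\tau,\nu)+\alpha^3\Psi_3(\alpha,\tau,\nu),
\end{equation}
where
\begin{align*}
\Psi_1(\nu)&=\cov_\nu(\cos x,x)\,\nu(x),\\
\Psi_2(\tau,\nu)&=\tfrac12\cov_\nu(\cos x,x^2)\big(\nu(x^2)-\tau\big)-\Psi_1(\nu)\,\nu(x)^2 .
\end{align*}
The remainder $\Psi_3$ is bounded, has bounded first derivatives in $(\alpha,\tau)$, and changes by $O(\eta)$ when $p$ is replaced by $\hat p$.

Since $\var S_0\le\eps$, every square integrable $F$ satisfies
\[
|p(F)-\E F(X_0)|=\frac{|\cov(S_0,F(X_0))|}{\E S_0}\le\frac{\sqrt\eps}q\,\|F(X_0)\|_2 .
\]
Together with $\sigma^2-t=O(A^2)$, this yields
\begin{gather}
|p(x)|+|\cov_p(\cos x,x)|\lesssim\sqrt\eps,\qquad|p(x^2)-t|\lesssim\sqrt\eps+A^2,\label{near1}\\
\cov_p(\cos x,x^2)=-\sigma^4e^{-\sigma^2/2}+O(\sqrt\eps).\label{near2}
\end{gather}
By \eqref{taylor} and \eqref{near2}, we can fix $c_0$ so small that, for all $\tau\in[a,b]$,
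\begin{equation}\label{slope}
\partial_\tau\Psi(\hat A,\tau,\hat p)=\hat A^2\Big(\tfrac12\sigma^4e^{-\sigma^2/2}+O(\sqrt{c_0})\Big)\gtrsim A^2 .
\end{equation}
At the true value $\tau=t$, \eqref{near1} gives
\begin{align*}
|\hat A\Psi_1(\hat p)-A\Psi_1(p)|&\lesssim|A|(\sqrt\eps\,\eta+\eta^2)+\eps\eta,\\
|\hat A^2\Psi_2(t,\hat p)-A^2\Psi_2(t,p)|&\lesssim A^2\eta+|A|\eta(\sqrt\eps+A^2),\\
|\hat A^3\Psi_3(\hat A,t,\hat p)-A^3\Psi_3(A,t,p)|&\lesssim A^2\eta .
\end{align*}
Since $\eta\le|A|$ and $d=\Psi(A,t,p)$, it follows that $|\Psi(\hat A,t,\hat p)-\hat d|\lesssim\zeta+\sqrt\eps\,\eta+A^2\eta$. By \eqref{slope} and the definition of $\hat t_2$,
\[
A^2|\hat t_2-t|\lesssim|\Psi(\hat A,\hat t_2,\hat p)-\Psi(\hat A,t,\hat p)|\le2|\Psi(\hat A,t,\hat p)-\hat d| .
\]
This proves \eqref{tstar}.

\emph{The projection onto $\hat I$.} We no longer restrict to $\mathcal E$. The total variation distance between $p$ and the law of $X_0$ is at most $\P(S_0=0)\le\eps$. Thus $|\hat p(\cos x)-e^{-\sigma^2/2}|\le2\eps+O(\eta)$, and $|\hat v-\sigma^2|\le4e^{b/2}\eps+O(\eta)$. By \eqref{h},
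\[
|\hat t_0-t|\le4e^{b/2}\hat\eps+O(\eta).
\]
So $t$ lies within $O(\eta)$ of $\hat I$. This interval has length $O(\eps+\eta)$, and the projection onto it is $1$-Lipschitz. Therefore
\[
|\hat t-t|\lesssim\eta+\min\{\eps,|\hat t_*-t|\}.
\]
In particular $\|\hat t-t\|_2\lesssim N^{-1/2}+\eps$.

Suppose $A\ne0$. Outside $\mathcal E$ we have $\eta\gtrsim A^2$, so that $\eps\lesssim\sqrt\eps\,\eta/A^2$. Combining this with \eqref{tstar}, we get $|\hat t-t|\lesssim\eta+(\zeta+\sqrt\eps\,\eta)/A^2$ everywhere. Lemma \ref{errors} now gives, for every $A$,
\[
\|\hat t-t\|_2\lesssim N^{-1/2}+V_N(P).
\]
The theorem follows from the inequalities
\begin{gather*}
|\hat\rho(\ell)-\rho|\le b\eta+|A||\hat t-t|,\qquad|\hat\gamma(0)-\sigma^2|\lesssim|\hat t-t|+|\hat\rho(\ell)-\rho|,\\
|\hat\gamma(\ell)-\gamma(\ell)|\lesssim|\hat\rho(\ell)-\rho|+|\rho||\hat\gamma(0)-\sigma^2| .
\end{gather*}
\qed

\subsection{Proof of Theorem \ref{minimax}}

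The upper bounds follow from Theorem \ref{upper}, because the smaller of $|\rho|\eps$ and $|\rho|^{-1}\sqrt{\eps/N}$ is at most their geometric mean $\eps^{3/4}N^{-1/4}$.

For the lower bounds we use Le Cam's two-point method \citep[Chapter 2]{Tsy09}. If two models in the class give laws of the observations at total variation distance at most $1/2$, then $\mathcal R(\chi)$ is at least a quarter of the difference between their values of $\chi$. The class increases with $\eps$, so we may assume $\eps\le1/2$.

Take $\omega\equiv1$ and $X_i=\rho X_{i-\ell}+\sqrt t\,e_i$, so that $f(\lambda)=t|1-\rho e^{\rmi\ell\lambda}|^{-2}$. Condition (H3) holds because $\ell\le N/2$ and $q\le1/2$. Put $t_0=(a+b)/2$. Choose $0<\delta_0\le\min\{1/4,t_0\}$ so that (H1) holds whenever $0\le\rho\le2\delta_0$ and $t_0\le t\le t_0+\delta_0$. Below, $c>0$ is a sufficiently small constant.

\emph{The term $N^{-1/2}$.} Take $w\equiv1$. Compare $(\rho,t)=(\delta_0,t_0)$ with $(\delta_0+cN^{-1/2},t_0+cN^{-1/2})$. The two spectral densities differ uniformly by $O(cN^{-1/2})$, so the Kullback--Leibler divergence between the two Gaussian vectors is $O(c^2)$. Each of $\rho(\ell),\gamma(\ell),\gamma(0)$ changes by $\gtrsim cN^{-1/2}$. Pinsker's inequality gives the lower bound $N^{-1/2}$.

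If $(N\eps)^{-1/4}>\delta_0$, the second terms of \eqref{rate1} and \eqref{rate2} are $O(1/N)$ and the proof is complete. Otherwise put
\[
\rho_0=\max\{\delta,(N\eps)^{-1/4}\}\le\delta_0,\qquad A=\rho_0/t_0,\qquad\Delta=\frac c{\rho_0^2}\sqrt{\frac\eps N}\le c\eps .
\]

\emph{A path of models.} Keep $A$ fixed, let $t$ run over $[t_0,t_0+\Delta]$, and set $\rho=At\in[\rho_0,2\rho_0]$. Let $\varphi_t$ be the centered normal density with variance $v_t=t/(1+A^2t^2)$. Its derivative in $t$ satisfies $0<v_t'\le1$. Define
\[
w_t(x)=\Big(1-\frac\eps2\Big)\frac{\varphi_{t_0}(x)}{\varphi_t(x)}
=\Big(1-\frac\eps2\Big)\sqrt{\frac{v_t}{v_{t_0}}}\,\exp\Big\{-\Big(\frac1{v_{t_0}}-\frac1{v_t}\Big)\frac{x^2}2\Big\}.
\]
Since $\Delta\le c\eps$, for small $c$ we have
\begin{equation}\label{wt}
w_t\le1-\eps/4,\qquad\E_t\,w_t(X_0)\ge1-\eps\ge q .
\end{equation}
All these models therefore belong to $\mathcal P_{N,\ell}(\eps,\delta)$. The function $w_{t_0}$ is constant.

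The vector $(X_1,\dots,X_N)$ consists of $\ell$ independent first order autoregressions, each of length at least two. Let $E=\{1,\dots,\ell\}\cup\{N-\ell+1,\dots,N\}$ be the set of their endpoints. The density of this vector is proportional to
\[
\exp\Big\{A\sum_{i\le N-\ell}x_ix_{i+\ell}+\frac{A^2t}2\sum_{i\in E}x_i^2\Big\}\prod_{i\le N}\varphi_t(x_i).
\]
In the joint density of $(X_i,C_i)_{i\le N}$, the factor $\varphi_t$ becomes $(1-\eps/2)\varphi_{t_0}$ when $C_i=1$, and $\varphi_t-(1-\eps/2)\varphi_{t_0}$ when $C_i=0$. The first does not depend on $t$. Up to an additive constant, the score of the joint density is thus
\[
\frac{A^2}2\sum_{i\in E}X_i^2+\frac{v_t'}{2v_t^2}\sum_{i\le N}\xi_i,\qquad\xi_i=(1-C_i)\frac{X_i^2-v_t}{1-w_t(X_i)} .
\]
Let $\Phi$ be any function of the observations with values in $[0,1]$. The derivative of $\E_t\Phi$ is the covariance of $\Phi$ with this score. Differentiation under the integral is allowed, because the derivative of the density is dominated by a polynomial times a Gaussian density.

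\emph{The observations see only a small part of the score.} Let $\mathcal G_i$ be generated by the $(X_j,C_j)$ with $1\le j\le N$ and $j\ne i$. Put
\[
g_i=\E_t(X_i^2-v_t\mid\mathcal G_i),\qquad r_i=\P_t(C_i=0\mid\mathcal G_i),\qquad\psi_i=(1-C_i)\frac{g_i}{r_i}.
\]
On $\{C_i=0\}$ the value $X_i$ is not observed, so $\Phi$ coincides there with a $\mathcal G_i$-measurable variable $\Phi_i$. Both $\xi_i$ and $\psi_i$ vanish outside this event, and both have conditional expectation $g_i$ given $\mathcal G_i$. Hence
\[
\E_t\Phi\xi_i=\E_t\Phi_ig_i=\E_t\Phi\psi_i .
\]
The same holds with $\Phi\equiv1$, and therefore $\cov_t(\Phi,\xi_i)=\cov_t(\Phi,\psi_i)$.

For $i\notin E$, the law of $X_i$ given $\mathcal G_i$ is $N\big(Av_t(X_{i-\ell}+X_{i+\ell}),v_t\big)$. For $i\in E$ it is $N(AtX_j,t)$, where $j$ is the only one of $i\pm\ell$ in $\{1,\dots,N\}$. Since $t-v_t=A^2t^2v_t$, in both cases $\|g_i\|_2\lesssim A^2$. By \eqref{wt}, $r_i\ge\eps/4$, so
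\[
\E_t\psi_i^2=\E_t(g_i^2/r_i)\lesssim A^4/\eps .
\]
The variable $\psi_i$ depends only on the $(X_j,U_j)$ with $j\in\{i-\ell,i,i+\ell\}$. The Cauchy--Schwarz inequality and Proposition \ref{variance} give
\[
\Big|\frac d{dt}\E_t\Phi\Big|\lesssim A^2\Big(\var_t\sum_{i\in E}X_i^2\Big)^{1/2}+\Big(\var_t\sum_{i\le N}\psi_i\Big)^{1/2}\lesssim A^2\sqrt{\frac N\eps}.
\]

\emph{Conclusion.} Integrate in $t$ and take the supremum over $\Phi$. The laws of the observations at $t_0$ and $t_0+\Delta$ are at total variation distance $O(\Delta A^2\sqrt{N/\eps})=O(c)$, which is at most $1/2$ for small $c$.

Between these two models, $\gamma(0)=t/(1-A^2t^2)$ increases by at least $\Delta$, $\rho(\ell)$ increases by $A\Delta$, and $\gamma(\ell)$ increases by at least $aA\Delta$. Finally
\[
\Delta=c\min\Big\{\eps,\frac1{\delta^2}\sqrt{\frac\eps N}\Big\},\qquad A\Delta=\frac c{t_0}\min\Big\{\frac{\eps^{3/4}}{N^{1/4}},\frac1\delta\sqrt{\frac\eps N}\Big\}.
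\]
This proves \eqref{rate1} and \eqref{rate2}. \qed

\subsection{Proof of Theorem \ref{spectral}}

We estimate by zero the coefficients with $|\ell|>N/2$. Since $\sum\gamma(\ell)^2\le b^2$, this adds $O(N^{-s})$ to the squared risk. As $\sum(1+|\ell|)^{-s}<\infty$, it suffices to attain the stated rate uniformly over the other coefficients.

For $\bar J$ we use $\rho(0)=1$ and the estimators $\hat\rho(\ell)$ of Theorem \ref{upper}. For $J$, let $\hat\gamma(0)$ be built at lag $\ell_0$, and let $A_\ell,\hat A_\ell$ denote $A,\hat A$ at lag $\ell$. By \eqref{h},
\[
\gamma(\ell)=\gamma(0)\,A_\ell\,h(A_\ell,\gamma(0)),
\]
which is a Lipschitz function of $(A_\ell,\gamma(0))$ on bounded sets. Substitute the bounded estimators $\hat A_\ell$ and $\hat\gamma(0)$. By Lemma \ref{errors} and Theorem \ref{upper}, the error at each lag is at most of the order \eqref{rate2}.

For the lower bounds, the dual norm dominates the error at lag $0$ for $J$, and $2^{-s/2}$ times the error at lag $1$ for $\bar J$. The models in the proof of Theorem \ref{minimax} have $\omega\equiv1$, so they satisfy (H3) at every lag up to $N/2$. We use them with $\ell=\ell_0$ for $J$, and with $\ell=1$ and $\delta=0$ for $\bar J$. \qed

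\section{Examples}

\subsection{Inconsistency of the Parzen estimator}

Let $X$ satisfy (H1), and take $\omega\equiv1$ and $w(x)=e^{-\beta x^2/2}$ with $\beta>0$. Then $\E Y_0=0$, and $p_\ell$ is a centered normal law. Its precision matrix has diagonal entries $t^{-1}+\beta$ and off-diagonal entries $-A$. By the ergodic theorem, the Parzen estimator of $\gamma(\ell)$ converges almost surely to
\[
\frac A{(t^{-1}+\beta)^2-A^2},\qquad\text{whereas}\qquad\gamma(\ell)=\frac A{t^{-2}-A^2}.
\]
It is inconsistent whenever $\gamma(\ell)\ne0$.

\subsection{Censoring with one step of memory}

This example uses the splitting construction of \citet{Num78}. Let $X_i=\rho X_{i-1}+e_i$ be stationary, with standard normal innovations and $r=|\rho|\in(0,1/2]$. Let $\phi$ and $g$ be the densities of $N(0,1)$ and $N(0,1-r)$, and let $k(x)=\sqrt{1-r}\,e^{-rx^2/2}$. Define
\[
C_i=\1\{U_i\le w_\rho(X_{i-1},X_i)\},\qquad w_\rho(x,y)=\frac{k(x)g(y)}{\phi(y-\rho x)} .
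\]
The Cauchy--Schwarz inequality gives $(y-\rho x)^2\le y^2/(1-r)+rx^2$, so $w_\rho\le1$. Moreover
\[
\P(C_i=1)=\E k(X_0)\ge(1-r)(1-2r/3)\ge1-2r .
\]

\begin{prop}
In this model the observations have the same law for $\rho$ and for $-\rho$.
\end{prop}

\begin{proof}
Given the past of the Markov chain $(X_i,C_i)$, the event $\{C_j=1,X_j\in dy\}$ has probability $k(X_{j-1})g(y)\,dy$. Hence, given $C_j=1$, the chain from time $j$ onwards is independent of its past, and $X_j$ has density $g$. Both $g$ and the transition kernel are invariant under a change of sign. So on $\{C_j=1\}$ the law is preserved when all the $X_i$ with $i\ge j$ change sign.

For a fixed pattern $(C_1,\dots,C_N)$, these transformations generate all sign changes of the recorded values. In particular the law of the observations is preserved by $X_i\mapsto(-1)^iX_i$. This map leaves $C$ unchanged and turns the model with parameter $\rho$ into the model with parameter $-\rho$.
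\end{proof}

Take $r=\eps/2$. The expected fraction of missing values is then at most $\eps$. Yet for every $N$, every estimator of $\rho(1)$ has root mean square error at least $\eps/2$ in one of the two models.

\subsection{A non-Gaussian series}

Let $(Z_i)$ be the symmetric stationary Markov chain on $\{-1,1\}$ with $\E Z_0Z_1=1/2$. Let $(R_i)$ be iid with values in $\{1,2\}$, independent of $Z$, with $\P(R_0=2)=u$. For $0<\eps<1$ and $|u-1/2|\le\eps/2$, put $X_i=Z_iR_i$. Apply \eqref{model} with $\omega\equiv1$ and
\[
w(x)=\frac{1-\eps}{2\,\P(R_0=|x|)},\qquad|x|\in\{1,2\}.
\]
The variables $C_iR_i$ are iid and independent of $Z$. They take the values $0,1,2$ with probabilities $\eps$, $(1-\eps)/2$ and $(1-\eps)/2$. The law of the observations therefore does not depend on $u$, although
\[
\rho(1)=\frac{(1+u)^2}{2(1+3u)}
\]
does. The series $X$ is bounded and geometrically strongly mixing. Thus moment and mixing conditions alone do not identify the ACF under self-censoring.

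\end{document}
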